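# Central limit theorems for integrated square error of penalized least squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated square error, weighted by the empirical distribution of the design, is studied for least squares estimators with an arbitrary convex penalty or constraint. The regression errors are assumed Gaussian. A dimension-free bound reduces the central limit theorem to a weak law of large numbers. When $n$ times the risk diverges, this law is necessary and sufficient for joint asymptotic normality, possibly degenerate, at neighbouring noise levels. For the lasso, the group lasso and other regular separable penalties, with any design that is well conditioned on the selected variables, the normal approximation holds at all but a vanishing proportion of noise levels. Exceptional levels do occur. For total variation denoising on a periodic square grid, with tuning parameter between a large multiple of $\log n$ and $n^{o(1)}$, a nondegenerate central limit theorem holds at every fixed noise level and every $C^3$ Morse function.

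*Key words and phrases.* Central limit theorem, convex penalty, integrated square error, lasso, law of large numbers, total variation.

## 1. Introduction

Many regression estimators are defined by a convex minimisation. Suppose $Y_i=\mu(X_i)+\sigma g_i$, $1\le i\le n$, where $g$ is a standard normal vector independent of the design, and put $\theta_i=\mu(X_i)$. Given a convex function $F:\mathbb R^n\to(-\infty,\infty]$, the fitted values $\hat\theta_i=\hat\mu(X_i)$ are defined by

$$\hat\theta=\arg\min_v\{\tfrac12|Y-v|^2+\sigma F(v)\}.\tag{1.1}$$

Examples are smoothing splines, the lasso, isotonic and convex regression, and the total variation method of Rudin, Osher and Fatemi (1992). With $P_n$ the empirical distribution of the design, integrated square error is

$$I_n=\int(\hat\mu-\mu)^2\,dP_n=n^{-1}|\hat\theta-\theta|^2 .$$

For kernel estimators, Hall (1984) proved a law of large numbers for integrated square error, and a central limit theorem valid conditional on the $X$-sample. The first half of that theory has been carried over to (1.1) by Chatterjee (2014) and van de Geer and Wainwright (2017). Whatever $F$, $\mu$ and the design, $I_n/EI_n\to1$ in probability when $nEI_n/\sigma^2\to\infty$.

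The second half meets two obstacles. The error is no longer a quadratic form in the observations, and its gradient is typically discontinuous. Moreover, the central limit theorem can fail, even for the lasso with orthonormal design. This paper determines what is needed for it to hold. The main conclusions are as follows.

(i) For every convex $F$, normal approximation of $I_n$ reduces to a weak law of large numbers for one auxiliary variable. For positively homogeneous polyhedral penalties, this variable may be taken to be the squared bias of the model that the estimator selects. The law is also necessary if normality is required jointly at neighbouring noise levels. We identify all the limit distributions that can arise without it.

(ii) For regular separable penalties, and any design that is well conditioned on the selected variables, the law holds at all but a vanishing proportion of noise levels. The design need not be random, and the model need not be correct. The proof rests on a dimension-free regularity estimate for the solution path.

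(iii) For total variation denoising of a periodic $C^3$ Morse function in two dimensions, with the usual logarithmic tuning, $I_n$ has standard deviation $n^{-3/4+o(1)}$ and is asymptotically normal at every fixed noise level.

All three depend on Theorem 1. The results are stated in Section 2 and proved in Section 3. We treat only Gaussian errors and the weight $P_n$, and we do not evaluate leading constants in the mean or variance.

The closest earlier central limit theorem is that of Goldstein, Nourdin and Peccati (2017). It concerns projection onto a cone, and is informative when $\theta$ is at or near the vertex. Han, Sen and Shen (2022) allow general convex sets, but study the likelihood ratio statistic, whose gradient is Lipschitz. Durot (2007) treats the global error of monotone estimators in one dimension. Celentano, Montanari and Wei (2023) give the first-order behaviour of lasso loss under Gaussian designs, and Louart (2026) obtains normal limits for linear functionals of regularized estimators. Hütter and Rigollet (2016) give rates for total variation denoising. We know of no earlier limit distribution for the loss in settings (ii) and (iii).

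Our tools include the second-order Poincaré method of Chatterjee (2009) and the second-order Stein formula, as used by Bellec and Zhang (2021). Writing an observable as the derivative of an optimal value, and averaging over the parameter, is familiar from disordered systems; see Aizenman and Wehr (1990).

## 2. Results

All probabilities are conditional on the design. The function $F$ is proper, convex and lower semicontinuous, and may depend on $n$ and the design. After a change of units, $\sigma=1/t$ with $t\ge1$. We vary $t$ while holding $\theta$, $F$ and $g$ fixed.

The map $Y\mapsto\hat\theta$ is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Its Jacobian $J_t$ therefore exists almost everywhere, is symmetric, and satisfies $0\le J_t\le I$. It acts as a data-dependent kernel. Define

$$u_t=\hat\theta-\theta,\qquad L_t=|u_t|^2=nI_n,\qquad Q_t=\langle u_t,J_tu_t\rangle,$$

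$$m_t=EL_t,\qquad s_t=\operatorname{sd}(L_t),\qquad\kappa_t=EQ_t,\qquad d_t=E\operatorname{tr}(J_t^2).$$

Let $W_t$ be the Wasserstein distance between $L_t-m_t$ and $N(0,s_t^2)$, that is, the largest difference of expectations over 1-Lipschitz test functions. If $W_t/s_t\to0$, then $(L_t-m_t)/s_t\to N(0,1)$. For a random design, convergence of $W_t/s_t$ to zero in probability also makes this variable asymptotically independent of the $X$-sample, in Hall's sense.

Suppose $F$ is positively homogeneous, as are seminorms and conic constraints. Adding $c\hat\theta$ to $Y$, with $c>-1$, then multiplies the fit by $1+c$. Hence $J_t\hat\theta=\hat\theta$, and

$$Q_t=L_t-B_t,\qquad B_t=\langle\theta,(I-J_t)\theta\rangle.\tag{2.1}$$

If $F$ is also polyhedral, $J_t$ is the projection onto the selected linear model, and $B_t$ is that model's squared bias.

**Theorem 1.** *For every $F$, $\theta$, $t\ge1$ and $\eta>0$, with $0/0=0$,*

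$$\frac{4\kappa_t^2}{t^2m_t+d_t}\le s_t^2\le4\kappa_t\le4m_t,\tag{2.2}$$

$$W_t\le6\int_t^{t+\eta}\operatorname{sd}(Q_r)\,dr+\min\Big\{\frac{12m_t^{1/2}}{\eta s_t},\ \frac{5m_t^{1/4}}{\eta^{1/2}}\Big\}.\tag{2.3}$$

Thus $m_t^{1/2}$ is the natural scale of fluctuation, and it is attained when $\kappa_t\asymp t^2m_t+d_t$. Taking $\eta$ to be a large multiple of $m_t^{-1/2}$, we need only $\operatorname{sd}(Q_r)=o(m_t)$ to obtain normality on this scale. For a linear smoother $\hat\theta=JY$ one has $s_1^2=2\operatorname{tr}J^4+4|J(I-J)\theta|^2$, the counterpart of Hall's two-term variance.

Next we give a converse. Normal distributions are here allowed to be degenerate.

**Theorem 2.** *Suppose $m=m_1\to\infty$. For $r\ge0$ put $t(r)=1+rm^{-1/2}$ and*

$$Z_n(r)=m^{-1/2}\{L_{t(r)}-m_{t(r)}\},\qquad A_n(r)=m^{-1/2}\int_1^{t(r)}Q_t\,dt.$$

*(a) Every subsequential limit of the finite-dimensional distributions of $Z_n$ is normal if and only if*

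$$A_n(r)-EA_n(r)\to0\quad\text{in probability, for each }r>0.\tag{2.4}$$

*In that case $W_1=o(m^{1/2})$. If $F$ is positively homogeneous, $Q_t$ may be replaced by $B_t$ in (2.4).*

*(b) As $F$ and $\theta$ range over all sequences with $m\to\infty$, the possible limit distributions of $Z_n(0)$ are exactly those of $\psi(Z)$, where $Z$ is $N(0,1)$, $\psi$ is nondecreasing and 2-Lipschitz, and $E\psi(Z)=0$.*

Part (b) shows that some structure is needed. We consider first series estimators $\hat\theta=\Psi b$, where the columns of $\Psi$ are dictionary functions evaluated at the design points. Split $b$ into blocks $b^{(j)}$ and let

$$F(v)=\min\Big\{\sum_j\rho_j(b^{(j)}):\Psi b=v\Big\}.$$

Each $\rho_j$ is a proper, lower semicontinuous convex function on $\mathbb R$. For a block of dimension greater than one, $\rho_j$ is even and $\rho_j(b^{(j)})$ means $\rho_j(|b^{(j)}|)$. We assume that $\Psi$ is injective or that every $\rho_j$ tends to infinity at $\pm\infty$. Then the minimum is attained whenever it is finite, and $F$ is lower semicontinuous.

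Let $\pi_j(z)=\arg\min_x\{\frac12(z-x)^2+\rho_j(x)\}$. For a constant $K\ge1$ we impose two conditions.

**(A)** Each derivative $\pi_j'$ has a version with total variation at most $K$.

**(B)** On an event of probability at least $1-\varepsilon$, the fitted coefficients $b_t$, $1\le t\le4$, can be chosen so that $K^{-1}I\le\Psi_S^T\Psi_S\le KI$. Here $S$ is the set of blocks that are not constant in $t$.

Condition (A) holds with $K=2$ for the lasso, group lasso, elastic net, convex power penalties and interval constraints, with arbitrary weights and block sizes. Condition (B) is automatic if $K^{-1}I\le\Psi^T\Psi\le KI$.

**Theorem 3.** *Under (A) and (B), for every $\theta$ with $m_1\ge2$,*

$$\int_1^2W_t\,dt\le C\,m_1^{1/2}\Big(\varepsilon+\frac1{\log m_1}\Big)^{1/6},$$

*where $C$ depends only on $K$.*

If $m_1\to\infty$ and $\varepsilon\to0$, it follows that $W_t=o(m_1^{1/2})$ outside a subset of $[1,2]$ whose measure tends to zero. For the high-dimensional lasso we can verify both (B) and nondegeneracy.

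**Corollary.** *For each $K\ge2$ there is an integer $M$ with the following property. Let $\Psi$ have $q\to\infty$ columns of unit length, and use the penalty $\lambda\|b\|_1$ with $\lambda\ge4(\log q)^{1/2}$. Let $\theta=\Psi\beta$, where $\beta$ has $k\ge1$ nonzero entries, at least $k/K$ of which exceed $M\lambda$ in absolute value. Suppose every set of at most $Mk$ columns has Gram matrix between $K^{-1}I$ and $KI$. Then $s_t^2\asymp m_t\asymp k\lambda^2$ uniformly on $[1,2]$, and*

$$\int_1^2(W_t/s_t)\,dt\to0 .$$

Exceptional noise levels cannot be excluded. Take an orthonormal design and $\beta=(2M\lambda,\lambda,0,\dots,0)$. Then

$$L_1=2\lambda^2-2\lambda\{g_1+\max(g_2,0)\}+O_p(1),$$

and the limit at $t=1$ is not normal.

Nor can (A) or (B) be omitted from Theorem 3. In one dimension let $F$ interpolate $v^2/2$ linearly between the integers, and let $\theta\to\infty$. For each $t$ the fit is a staircase function of $g$, the bias diverges, and every limit of $(L_t-m_t)/s_t$ has an atom. This example violates only (A). It can also be produced, on an arbitrarily long interval, from identical columns with $\rho_j(x)=(j-\frac12)x$ on $[0,1]$ and $\rho_j=\infty$ elsewhere. It then violates only (B).

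The last theorem concerns a penalty that is not separable. Let the design be the regular $N\times N$ grid on the torus $\mathbb R^2/\mathbb Z^2$, so that $n=N^2$, and let

$$F(v)=\lambda\sum_{i\sim j}|v_i-v_j|,$$

where the sum is over edges of the grid. A Morse function is one whose Hessian is nonsingular at every critical point.

**Theorem 4.** *Let $\mu$ be a fixed $C^3$ Morse function on the torus, and take $\sigma=1$. Suppose $A\log n\le\lambda\le n^{o(1)}$, where $A$ is a sufficiently large absolute constant. Then*

$$EI_n=n^{-1/2+o(1)},\qquad\operatorname{var}(I_n)=n^{-3/2+o(1)},$$

*and the Wasserstein distance between $(I_n-EI_n)/\operatorname{sd}(I_n)$ and $N(0,1)$ is at most $n^{-1/16+o(1)}$.*

Any other fixed $\sigma$ is covered by replacing $\mu$ with $\mu/\sigma$.

## 3. Proofs

The letters $c$ and $C$ denote positive constants, and a dot denotes $\partial/\partial t$. We use three standard Gaussian facts (Nourdin and Peccati, 2012; Bellec and Zhang, 2021). They hold for locally Lipschitz functions $f,f_1,f_2$ and vector fields $v$ of $g$ whose derivatives grow at most polynomially. The first is the Poincaré inequality, $\operatorname{var}f\le E|\nabla f|^2$. Second, with $\mathcal Dv=\langle g,v\rangle-\operatorname{div}v$,

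$$E(f\,\mathcal Dv)=E\langle\nabla f,v\rangle,\qquad E(\mathcal Dv)^2=E|v|^2+E\operatorname{tr}\{(\nabla v)^2\}.\tag{3.1}$$

Third, with $g_x=xg+(1-x^2)^{1/2}g'$ for an independent copy $g'$,

$$\operatorname{cov}(f_1,f_2)=\int_0^1E\langle\nabla f_1(g),\nabla f_2(g_x)\rangle\,dx.\tag{3.2}$$

**Proof of Theorem 1.**

(i) *The path.* The vector $u_t=u_t(g)$ attains the maximum in

$$\phi_t(g)=\max_w\{\langle g,w\rangle-\tfrac12t|w|^2-F(\theta+w)\}.$$

Hence $\nabla\phi_t=u_t$ and $\dot\phi_t=-L_t/2$. Also $\nabla u_t=J_t/t$.

The maximiser is characterised by $g-tu_t\in\partial F(\theta+u_t)$, so that

$$u_r(g)=u_t\{g-(r-t)u_r(g)\}.$$

This identity, with $r$ and $t$ interchanged, gives $|u_r-u_t|\le|r-t|\,|u_t|/r$. It also gives $\dot u_t=-J_tu_t/t$ whenever $u_t$ is differentiable at $g$. By Fubini's theorem, almost surely,

$$L_t-L_r=2\int_t^rQ_x\,\frac{dx}x.\tag{3.3}$$

Since $0\le Q_t\le L_t$, the function $L_t$ is nonincreasing and $t^2L_t$ is nondecreasing.

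(ii) *The variance.* We have $\nabla L_t=2J_tu_t/t$ and $J_t^2\le J_t$. The Poincaré inequality gives the upper bounds in (2.2). By (3.1),

$$\operatorname{cov}(L_t,\mathcal Du_t)=2\kappa_t/t,\qquad\operatorname{var}(\mathcal Du_t)=m_t+d_t/t^2.$$

The Cauchy–Schwarz inequality gives the lower bound.

(iii) *Normal approximation.* Averaging over the noise level makes the gradient Lipschitz. Put

$$\bar L=\eta^{-1}\int_t^{t+\eta}L_r\,dr=2\eta^{-1}(\phi_t-\phi_{t+\eta}),\qquad\bar s=\operatorname{sd}(\bar L).$$

Then $\nabla\bar L=2\eta^{-1}(u_t-u_{t+\eta})$ has length at most $2|u_t|$. The Hessian of $\bar L$ is $2/\eta$ times a difference of two matrices lying between $0$ and $I$, so its operator norm is at most $2/\eta$. Define

$$T(g)=\int_0^1\langle\nabla\bar L(g),E\{\nabla\bar L(g_x)\mid g\}\rangle\,dx.$$

By (3.2), $\operatorname{cov}\{f(\bar L),\bar L\}=E\{f'(\bar L)T\}$ for Lipschitz $f\in C^1$, and $ET=\bar s^2$. By the Poincaré inequality,

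$$\operatorname{sd}(T)\le\frac2\eta\cdot2m_t^{1/2}\int_0^1(1+x)\,dx=6m_t^{1/2}/\eta.$$

The solution of Stein's equation for a 1-Lipschitz test function has derivative bounded by 1. Thus $\bar L-E\bar L$ is within Wasserstein distance $\operatorname{sd}(T)/\bar s$ of $N(0,\bar s^2)$.

Let $\Delta=\operatorname{sd}(L_t-\bar L)$, so that $|s_t-\bar s|\le\Delta$. We may assume $s_t>0$. If $\Delta\le s_t/2$, the triangle inequality gives $W_t\le2\Delta+12m_t^{1/2}/(\eta s_t)$. In all cases $W_t\le2^{1/2}s_t$, and this is at most $3\Delta$ when $\Delta>s_t/2$. Hence

$$W_t\le3\Delta+\min\{2^{1/2}s_t,\ 12m_t^{1/2}/(\eta s_t)\}\le3\Delta+5m_t^{1/4}\eta^{-1/2}.\tag{3.4}$$

By (3.3), $\Delta\le2\int_t^{t+\eta}\operatorname{sd}(Q_r)\,dr$. This proves (2.3). ∎

**Proof of Theorem 2.** (a) By (2.2), $L_1/m\to1$ in $L^2$ and $\operatorname{var}Z_n(r)\le4$. Also $0\le A_n(r)\le rL_1/m$, and (3.3) gives

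$$Z_n(0)-Z_n(r)=2\{A_n(r)-EA_n(r)\}+o(1)\quad\text{in }L^2.\tag{3.5}$$

Every subsequential limit of (3.5) is therefore bounded and has mean zero. If it is normal, it vanishes. This proves that (2.4) is necessary.

Conversely, assume (2.4). The bound on $A_n(r)$ shows that (3.5) tends to zero in $L^2$. By (3.3), the $L^2$ norm of its left side is at most $Cr$. Take $t=1$ and $\eta=Rm^{-1/2}$ in (3.4). Dominated convergence gives

$$m^{-1/2}\Delta\le R^{-1}\int_0^R\operatorname{sd}\{Z_n(0)-Z_n(r)\}\,dr\to0.$$

Thus $\limsup m^{-1/2}W_1\le5R^{-1/2}$ for every $R$. So all limits of $Z_n(0)$ are normal, and $Z_n(r)-Z_n(0)\to0$. The last assertion of (a) follows from (2.1) and $t^{-2}L_1\le L_t\le L_1$.

(b) Put $a=E|u_1|$. Since $|u_1|$ is 1-Lipschitz in $g$, its variance is at most 1. Hence $m=a^2+O(1)$ and $Z_n(0)=2(|u_1|-a)+o_p(1)$.

Let $G$ be the distribution function of $|u_1|$. The Gaussian isoperimetric inequality (Borell, 1975) gives $\Phi^{-1}\{G(x+y)\}\ge\Phi^{-1}\{G(x)\}+y$ for $y>0$. Therefore $G^{-1}\circ\Phi$ is nondecreasing and 1-Lipschitz. By the Arzelà–Ascoli theorem, every limit has the stated form.

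Conversely, every nondecreasing 1-Lipschitz function on $\mathbb R$ is the solution map of a one-dimensional problem (1.1) with $\sigma=1$ (Moreau, 1965). Given $\psi$, take $\theta=0$ and choose $F$ so that $u_1=(n+\psi(g_1)/2,0,\dots,0)$. Then $Z_n(0)\to\psi(g_1)$. ∎

**Proof of Theorem 3.** We show that $\dot u_t$ is close to a difference quotient, to which the Poincaré inequality applies. Constants depend only on $K$. For a function $e$ of $(t,h)$, write

$$\|e\|_*^2=\int_0^1\int_1^3|e_{t,h}|^2\,dt\,\frac{dh}h.$$

**Lemma 1.** *Let $\pi=\pi_j$ satisfy (A), and let $z_t$, $1\le t\le4$, be a Lipschitz path in the space of block $j$. Put $b_t=\pi(z_t)$ for a scalar block, and $b_t=\pi(|z_t|)z_t/|z_t|$ otherwise (zero when $z_t=0$). There are symmetric matrices $0\le\Pi_t\le I$ such that $\dot b_t=\Pi_t\dot z_t$ almost everywhere, and*

$$e_{t,h}=h^{-1}\{b_{t+h}-b_t-\Pi_t(z_{t+h}-z_t)\}$$

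*satisfies $\|e\|_*^2\le C\int_1^4|\dot z_t|^2dt$.*

*Proof.* Consider a scalar block. Take $\pi'$ right-continuous, let $\nu$ be its variation measure, and set $\Pi_t=\pi'(z_t)$. The chain rule holds almost everywhere, because $\pi'$ has countably many discontinuities and $\dot z=\dot b=0$ almost everywhere on their preimage. Since $0\le\pi'\le1$,

$$e_{t,h}^2\le h^{-2}(z_{t+h}-z_t)^2\int1\{x\text{ lies weakly between }z_t\text{ and }z_{t+h}\}\,\nu(dx).$$

Fix $x$ in the range of $z$, and let $\tau(t)$ be the distance from $t$ to $\{r:z_r=x\}$. When the indicator equals one, both $\tau(t)$ and $\tau(t+h)$ are at most $h$. Use

$$(z_{t+h}-z_t)^2\le2(z_t-x)^2+2(z_{t+h}-x)^2$$

and $\int_\tau^\infty h^{-3}dh=1/(2\tau^2)$. The contribution of $x$ to $\|e\|_*^2$ is then at most

$$2\int_1^4\frac{(z_t-x)^2}{\tau(t)^2}\,dt\le8\int_1^4\dot z_t^2\,dt.$$

The last step is Hardy's inequality, applied on each half of each bounded gap in $\{z=x\}$ and on the two end intervals. Integration against $\nu$ proves the scalar case.

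For a vector block put $r=|z_t|$ and $\omega=z_t/r$. Define

$$\Pi_t=\pi'(r)\omega\omega^T+r^{-1}\pi(r)(I-\omega\omega^T),$$

with $\Pi_t=0$ if $r=0$. Since $0\le\pi(r)\le r$, we have $0\le\Pi_t\le I$, and the chain rule holds as before. Let $\tilde r,\tilde\omega$ be the values at $t+h$, and let $y=z_{t+h}-z_t$. If $0<|y|\le r/2$, then

$$\begin{aligned}he_{t,h}={}&\{\pi(\tilde r)-\pi(r)-\pi'(r)(\tilde r-r)\}\tilde\omega+\pi'(r)\{(\tilde r-r)\tilde\omega-\langle\omega,y\rangle\omega\}\\&+\pi(r)\{\tilde\omega-\omega-r^{-1}(I-\omega\omega^T)y\}.\end{aligned}$$

The first term is handled by the scalar case, applied to the path $|z_t|$. By Taylor's formula the other two are bounded by $C|y|^2/\max(r,\tilde r)$. If $|y|>r/2$, the same bound holds for the whole of $he_{t,h}$, because $|he_{t,h}|\le2|y|$ and $\max(r,\tilde r)\le3|y|$.

Let $\mathcal M$ be the uncentred maximal function of $|\dot z|1_{[1,4]}$. Assign each pair $(t,t+h)$ to the endpoint $x$ at which $|z_x|$ is larger. Then $|y|\le\min(h\mathcal M_x,2|z_x|)$, and the remaining contribution to $\|e\|_*^2$ is at most

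$$C\int_1^4\int_0^\infty\frac{\min(h\mathcal M_x,2|z_x|)^4}{|z_x|^2h^3}\,dh\,dx\le C\int_1^4\mathcal M_x^2\,dx.$$

The Hardy–Littlewood inequality completes the proof. ∎

For a path $x$, write $(Rx)_{t,h}=\dot x_t-h^{-1}(x_{t+h}-x_t)$.

**Lemma 2.** *On the event $\mathcal E$ in (B), $\|Ru\|_*^2\le CL_1$.*

*Proof.* Restrict $b_t$ to the blocks in $S$, and put $a_t=\Psi_S^T(g-tu_t)$ and $z_t=a_t+b_t$. Optimality says that each block of $a_t$ is a subgradient of the corresponding penalty at $b_t$. So $b$ and $z$ are related, block by block, as in Lemma 1.

Since $u_t-u_r=\Psi_S(b_t-b_r)$, all these paths are Lipschitz and $|\dot z_t|\le C|u_1|$. Assemble the blocks of $\Pi_t$ and $e$. Summing Lemma 1 over $S$ gives $\|e\|_*^2\le CL_1$.

By definition, $Rb=\Pi_tRz-e$ and $Ra=(I-\Pi_t)Rz+e$. Therefore

$$\langle Ra,Rb\rangle\ge-|e|\,|Rz|-|e|^2.$$

On the other hand, $Ru=\Psi_SRb$ and $Ra=-\Psi_S^T\{tRu-(u_{t+h}-u_t)\}$. As $|u_{t+h}-u_t|\le h|u_1|$, it follows that

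$$\langle Ra,Rb\rangle\le-|Ru|^2+h|u_1|\,|Ru|,\qquad|Rz|\le C(|Ru|+h|u_1|).$$

These three inequalities give $|Ru|^2\le C(|e|^2+h^2L_1)$. Now integrate. ∎

Return to the theorem and write $m=m_1$. We have $Q_t=-t\langle u_t,\dot u_t\rangle$. For $1\le t\le3$ and $0<h\le1$, compare it with

$$Q_{t,h}=-th^{-1}\langle u_t,u_{t+h}-u_t\rangle.$$

Since $|\nabla Q_{t,h}|\le4|u_1|/h$, the variance of $Q_{t,h}$ is at most $16m/h^2$. Also $|Q_t-Q_{t,h}|\le\min(3|u_1|\,|Ru|,\,2L_1)$. Hence

$$\operatorname{var}Q_t\le32mh^{-2}+18E(L_1|Ru|^2;\mathcal E)+8E(L_1^2;\mathcal E^c).$$

By (2.2), $EL_1^2\le Cm^2$ and $E(L_1^2;\mathcal E^c)\le2m^2\varepsilon+8m$. Integrate over $t$, and average over $m^{-1/2}\le h\le1$ with respect to $dh/h$. Lemma 2 gives

$$\int_1^3\operatorname{var}Q_t\,dt\le Cm^2\alpha,\qquad\alpha=\varepsilon+1/\log m.$$

For $\eta\le1$, (2.3) now yields

$$\int_1^2W_t\,dt\le C\eta m\alpha^{1/2}+5m^{1/4}\eta^{-1/2}.$$

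The choice $\eta=\alpha^{-1/3}m^{-1/2}$, which is at most 1, proves the theorem. ∎

**Proof of the Corollary.** Let $\mathcal E=\{\|\Psi^Tg\|_\infty\le\lambda/2\}$, so that $P(\mathcal E^c)\le2/q$. Work on $\mathcal E$. Let $T$ be the support of $\beta$ and put $w=b_t-\beta$. Optimality gives

$$|u_t|^2\le\tfrac12\lambda(3\|w_T\|_1-\|w_{T^c}\|_1).$$

As in Bickel, Ritov and Tsybakov (2009), split $T^c$ into groups of size $(M-1)k$ in decreasing order of $|w_j|$. This gives

$$|u_t|=|\Psi w|\ge\{K^{-1/2}-3K^{1/2}(M-1)^{-1/2}\}|w_T|\ge\tfrac12K^{-1/2}|w_T|$$

for large $M$. Consequently $|u_t|\le3(Kk)^{1/2}\lambda$ and $|w_T|\le6Kk^{1/2}\lambda$. At most $36K^2k/M^2$ of the large coefficients can be estimated as zero. So the support $S_t$ of $b_t$ has at least $k/(2K)$ elements if $M$ is large.

If $j\in S_t$, the column $\Psi_j$ satisfies $|\langle\Psi_j,tu_t\rangle|\ge\lambda/2$. Let $S'$ be any subset of $\bigcup_{1\le t\le4}S_t$ with $|S'|\le Mk$. The path $tu_t$ has speed at most $2|u_1|$. By Minkowski's inequality,

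$$\tfrac12\lambda|S'|^{1/2}\le|\Psi_{S'}^Tu_1|+\int_1^4\Big|\Psi_{S'}^T\frac{d(tu_t)}{dt}\Big|\,dt\le7K^{1/2}|u_1|.$$

Thus $|S'|\le(42K)^2k$. If $M>(42K)^2$, the whole union has fewer than $Mk$ elements. This proves (B) with $\varepsilon=2/q$.

Almost surely $J_t$ is the projection onto the span of the columns in $S_t$ (Tibshirani and Taylor, 2012). Hence $d_t\le Mk+2$, and on $\mathcal E$,

$$Q_t\ge K^{-1}|\Psi_{S_t}^Tu_t|^2\ge ck\lambda^2.$$

Since $\operatorname{var}|u_t|\le1$ and $P(\mathcal E)\to1$, we also have $m_t\le Ck\lambda^2$. Now (2.2) gives $s_t^2\asymp m_t\asymp k\lambda^2\to\infty$, and Theorem 3 applies. ∎

**Proof of Theorem 4.** The law of large numbers for $B_t$ comes from the following lemma. It is a variant of the variance bounds for a divergence in Bellec and Zhang (2021).

**Lemma 3.** *For every $F$ and every nonrandom symmetric matrix $H$,*

$$\operatorname{sd}\{\operatorname{tr}(HJ_t)\}\le4\|H\|_{\mathrm{HS}}.$$

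*Proof.* Put $w=t(u_t-Eu_t)$, so that $\nabla w=J_t$ and

$$\operatorname{tr}(HJ_t)=\langle g,Hw\rangle-\mathcal D(Hw).$$

The Poincaré inequality gives $E|Hw|^2\le\|H\|_{\mathrm{HS}}^2$. The first term has gradient $Hw+J_tHg$, and so has standard deviation at most $2\|H\|_{\mathrm{HS}}$. By (3.1), the second has standard deviation at most $2^{1/2}\|H\|_{\mathrm{HS}}$. ∎

From now on constants may depend on $\mu$, $n$ is large, and $a\lesssim b$ means $a\le C\lambda^Cb$. Let $D$ be the edge-difference matrix, so that $F(v)=\lambda\|Dv\|_1$. Optimality gives

$$tu_t=g-\lambda D^T\zeta,\qquad|\zeta_e|\le1,\qquad\zeta_e=\operatorname{sign}(D\hat\theta)_e\ \text{ if }(D\hat\theta)_e\ne0.\tag{3.6}$$

Almost surely $J_t$ averages over the connected components on which $\hat\theta$ is constant (Tibshirani and Taylor, 2012). It is thus a projection with nonnegative entries and unit row sums, and $J_{t,ij}\ne0$ implies $\hat\theta_i=\hat\theta_j$.

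(i) *Uniform error.* Following Hütter and Rigollet (2016), write $g=\bar g\mathbf1+D^Tz$, where $\bar g$ is the mean of the $g_i$ and $z=D(D^TD)^+g$. The eigenvalue of $D^TD$ at frequency $k\in\mathbb Z^2$, $\|k\|_\infty\le N/2$, is at least $16|k|^2/n$. Hence

$$\operatorname{var}z_e\le C\sum_{0<\|k\|_\infty\le N/2}|k|^{-2}\le C\log n,$$

with absolute constants. If $A$ is large, the event

$$\mathcal E=\{\|z\|_\infty\le\lambda/2,\ |\bar g|\le N^{-1}\log n\}$$

has probability $1-O(n^{-10})$. We claim that on $\mathcal E$, for all $t\ge1$,

$$\|u_t\|_\infty\le\delta:=C_1\lambda N^{-1/2}.\tag{3.7}$$

The argument is the usual density estimate for sets of least perimeter. Suppose $u_{t,i_0}>\delta$. Let $S_r$ consist of the sites $i$ within graph distance $r$ of $i_0$ for which $\hat\theta_i\ge\hat\theta_{i_0}$. Since $\mu$ is Lipschitz, $u_t\ge\delta/2$ on $S_r$ for $r\le c\delta N$. Summing (3.6) over $S_r$ gives

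$$\delta|S_r|/4\le\langle z-\lambda\zeta,D1_{S_r}\rangle.$$

An edge leaving $S_r$ for a site with $\hat\theta_j<\hat\theta_{i_0}$ contributes at most $|z_e|-\lambda<0$. Every other boundary edge ends in $S_{r+1}\setminus S_r$ and contributes at most $2\lambda$. Each site has four edges, so

$$|S_{r+1}|\ge\{1+\delta/(32\lambda)\}|S_r|.$$

Iteration gives $\log n\ge cC_1^2\lambda$, which is false for large $C_1$. The lower bound is symmetric. This proves (3.7).

We always have $|u_t|\le2|\theta|+|g|$. The variables whose expectations are taken below have $L^2$ norm $O(n^3)$, so events of probability $O(n^{-10})$ contribute $o(1)$. In particular $m_1\lesssim N$.

Next, $d_1=E\operatorname{tr}J_1=E\langle g,u_1\rangle$. Optimality gives $\langle g,u_1\rangle\ge F(\hat\theta)-F(\theta)\ge F(u_1)-2F(\theta)$. On $\mathcal E$ we also have $\langle g,u_1\rangle\le F(u_1)/2+n\bar g^2$, because $u_1$ has mean $\bar g$. Hence $\langle g,u_1\rangle\le2F(\theta)+2n\bar g^2$ there. Since $F(\theta)\le C\lambda N$,

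$$m_1+d_1\lesssim N.\tag{3.8}$$

(ii) *The squared bias.* We have $B_t=\frac12\sum_{i,j}J_{t,ij}(\theta_i-\theta_j)^2$. By (3.7), on $\mathcal E$ this equals $\operatorname{tr}(HJ_t)$ for the nonrandom matrix

$$H_{ij}=\tfrac12(\theta_i-\theta_j)^2\,1\{|\theta_i-\theta_j|\le2\delta\}.$$

The set $\{x:|\mu(x)-y|\le3\delta\}$ has area $O(\delta\log\delta^{-1})$, uniformly in $y$. This follows from the Morse lemma near the finitely many critical points, and from the implicit function theorem elsewhere. Each row of $H$ therefore has at most $Cn\delta\log n$ nonzero entries, and

$$\|H\|_{\mathrm{HS}}^2\le Cn^2\delta^5\log n\lesssim N^{3/2}.$$

Lemma 3, (2.1) and (2.2) give

$$\sup_{1\le t\le2}\operatorname{sd}(Q_t)\lesssim N^{3/4}.\tag{3.9}$$

It remains to bound $\kappa_1$ from below. In the next two steps $t=1$, and we omit that subscript from $u$ and $J$.

(iii) *The gradient of $\mu$ varies little within components.* Let $U$ be translation by one grid step in a coordinate direction, and put $w=U\theta-\theta$. The bias at signal $v$ is $\beta(v)=E\hat\theta(v+g)-v$. Its Jacobian is $EJ(v+g)-I$, and translation invariance gives $\beta(U\theta)=U\beta(\theta)$. Since $J$ is a projection,

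$$\int_0^1E|\{I-J(\theta+xw+g)\}w|^2\,dx=\langle w,\beta(\theta)-\beta(U\theta)\rangle=\langle w-U^{-1}w,\beta(\theta)\rangle.$$

By (3.6), $\beta(\theta)=-\lambda D^TE\zeta$. The entries of $D(w-U^{-1}w)$ are third differences of $\mu$, and so are $O(N^{-3})$. The right side is therefore at most $C\lambda/N$.

Choose $x\in[0,1]$ at which the integrand obeys this bound. The likelihood ratio of $N(\theta,I)$ to $N(\theta+xw,I)$ has second moment $\exp(x^2|w|^2)$ under the latter law. This is bounded, because $|w|^2\le Cn/N^2=C$. By the Cauchy–Schwarz inequality, at the true signal,

$$E|(I-J)w|\le C(\lambda/N)^{1/2}.$$

Let $\gamma_i\in\mathbb R^2$ have components $Nw_i$ for the two coordinate directions, so that $\gamma_i=\nabla\mu(X_i)+O(N^{-1})$. Put $\Gamma=\sum_{i,j}J_{ij}|\gamma_i-\gamma_j|$. We have $\sum_{i,j}J_{ij}=n$ and $\sum_{i,j}J_{ij}(w_i-w_j)^2=2|(I-J)w|^2$. Another application of Cauchy–Schwarz gives

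$$E\Gamma\le C\lambda^{1/2}N^{3/2}.\tag{3.10}$$

(iv) *A lower bound for $\kappa_1$.* We construct a kernel smooth of the noise which is correlated with $Ju$.

Near a maximum of $\mu$, choose a small closed disc on which $\nabla\mu$ is bi-Lipschitz and one partial derivative of $\mu$ does not vanish. Let $G$ be the set of grid points in the disc, so that $|G|\ge cn$. Put $\chi(x)=\min\{1,(2-|x|)_+\}$ and $\ell=\lambda^6\delta$. Define

$$\xi(a,y)=\sum_{j\in G}\chi\Big(\frac{|a-\gamma_j|}\ell\Big)\chi\Big(\frac{y-\theta_j}{2\delta}\Big)g_j,\qquad V_i=\xi(\gamma_i,\hat\theta_i).$$

For each $(a,y)$ the sum has at most $\nu=Cn\ell\delta$ nonzero terms. Indeed, the first factor confines $X_j$ to a set of diameter $C\ell$. Such a set meets at most $C\ell N$ grid lines in the direction of the nonvanishing derivative. On each line, the second factor allows at most $C\delta N$ points.

As a function of $y$, $\xi$ is compactly supported and piecewise linear, with at most $4n$ nonrandom knots. A union bound over $O(n^3)$ normal variables shows that, with probability $1-O(n^{-10})$, for all $i,j,y$,

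$$|\xi(\gamma_i,y)|\le\nu^{1/2}\log n,\qquad|\xi(\gamma_i,y)-\xi(\gamma_j,y)|\le\nu^{1/2}(\log n)\frac{|\gamma_i-\gamma_j|}\ell.\tag{3.11}$$

Write $\chi_j(y)=\chi\{(y-\theta_j)/(2\delta)\}$. Integration by parts in each $g_j$ gives

$$E\langle V,u\rangle=\sum_{j\in G}\sum_i\chi\Big(\frac{|\gamma_i-\gamma_j|}\ell\Big)E\big[J_{ij}\{\chi_j(\hat\theta_i)+\chi_j'(\hat\theta_i)u_i\}\big].$$

On $\mathcal E$, if $J_{ij}\ne0$ then $\hat\theta_i=\hat\theta_j$ is within $\delta$ of $\theta_j$, and the expression in braces equals one. Since $\chi(x)\ge1-|x|$, (3.10) gives

$$E\langle V,u\rangle\ge|G|-E\Gamma/\ell-o(1)=|G|-o(n).$$

Use again that $\hat\theta_i=\hat\theta_j$ when $J_{ij}\ne0$. By (3.7), (3.10) and (3.11),

$$E|\langle(I-J)V,u\rangle|\le\delta\nu^{1/2}(\log n)\frac{E\Gamma}\ell+o(1)\le Cn\lambda^{5/2}(\delta/\ell)^{1/2}+o(1)=o(n).$$

Hence $E\langle V,Ju\rangle\ge cn$. Also $E|V|^2\lesssim nN$, by (3.11) and $\nu\lesssim N$. The Cauchy–Schwarz inequality now gives

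$$\kappa_1=E|Ju|^2\gtrsim n^2/(nN)=N.$$

(v) *Conclusion.* By step (iv), (3.8) and (2.2), both $m_1$ and $s_1^2$ lie between $c\lambda^{-C}N$ and $C\lambda^CN$. Since $I_n=L_1/n$ and $\lambda=n^{o(1)}$, this gives the stated orders of the mean and variance. Finally, insert (3.9) into (2.3) and take $\eta=N^{-3/8}$:

$$W_1/s_1\lesssim\eta N^{1/4}+\eta^{-1}N^{-1/2}=2N^{-1/8}=2n^{-1/16}.\qquad∎$$
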